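# Integrable structure of the optimal LQG cost for dynamically decoupled systems with processing delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable, dynamically decoupled plants under standard LQG assumptions, give each link its own processing delay, and ask which functions of the delays can be the optimal cost. We show that the marginal cost of each delay is the squared norm of a gain, and that these gains obey the Darboux–Egoroff ($N$-wave) equations, which do not involve the plant. Conversely, on any bounded cube of delays, every solution of these equations is a uniform limit of gains of finite-dimensional plants. For agents of any order with one input and one measurement each, the cost attributable to a sender is the potential of a flat metric wherever its marginal costs are positive. For such agents, if every link has positive marginal cost at a nominal common delay, then small changes of two delays at a time determine the cost of every assignment of link delays and of every subgraph. For agents of any dimensions, we also prove a Bode-type sum rule for the interaction between delays.

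## 1 Introduction

In a team of vehicles or robots, the time needed to encode and decode a message depends on the hardware, and it can differ from link to link. A designer who may upgrade some links and drop others needs to know how the optimal cost depends on all of the delays together.

Kashyap and Lessard [1] found the optimal linear-quadratic-Gaussian (LQG) controller for $N$ dynamically decoupled agents whose links share one processing delay. They also identified the blocks of the controller that change with this delay. We let the delays vary separately and ask: *which functions of the delays can be the optimal cost?*

Monotonicity is one obvious restriction, but there are others. Take four stable agents, each with one input and one measurement. Let $F(\tau_2,\tau_3,\tau_4)$ be the optimal cost as a function of the delays from agent 1 to the other three, and write partial derivatives as subscripts. Wherever the first derivatives are positive,

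$$
2F_{234}=\frac{F_{23}F_{24}}{F_2}+\frac{F_{23}F_{34}}{F_3}+\frac{F_{24}F_{34}}{F_4}.
$$

This holds regardless of the agents' dynamics, their orders, and the state weights. The three-way interaction of delays is therefore fixed by the pairwise interactions.

We derive a system of such laws for agents of any dimensions. We then show that it is complete, in the sense that every solution on a bounded cube is a limit of examples.

**Summary of relevant literature.** The common-delay problem is solved in [1] by combining the column separation of Kim and Lall [3] with loop shifting [4]. The sequel [2] allows unstable agents, gives formulas for the optimal cost, and compares the centralized, decentralized, and delayed costs. The $\mathcal H_2$ problem with several given input delays is solved in [5]. These results evaluate the cost of a given plant. Our question concerns the relations that hold across delay patterns for all plants.

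Work on choosing links or delays has used convex relaxation [7], gradients of discretized models [8], and greedy search [9]. In [9], the cost of a static team is shown to be neither submodular nor supermodular in general.

The equations we obtain are classical in the geometry of orthogonal coordinates [10, 11]. Zakharov [12] generates their solutions from a linear integral equation, and Terng and Uhlenbeck [13] do so by factoring matrix functions. Sakhnovich [14] treats inverse problems for the associated linear system. Our proofs adapt these ideas, along with the Bellman–Krein formula for differentiating a resolvent (see [15]). To our knowledge, the identification with the optimal control cost, the realization by decoupled plants, and the consequences for delay patterns are new.

**Overview.** Section 2 states the problem and assumptions. Section 3 gives the equations, their converse, and their form for scalar agents. Section 4 lets delays tend to infinity and obtains the sum rule. The main proofs are in the appendices.

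## 2 Preliminaries

**Notation.** Let $[N]:=\{1,\dots,N\}$. Agent $j$ has $m_j$ inputs and $p_j$ measurements, with totals $m$ and $p$. We write $E_j$ for the $j$th block column of $I_m$ and set $\Pi_j:=E_jE_j^{\mathsf T}$. The vectors $e_j$ and $\mathbf 1$ are the unit and all-ones vectors in $\mathbb R^N$. A hat denotes the Laplace transform, $\mathcal G^\sim(s):=\mathcal G(-s)^{\mathsf T}$, and $\|\cdot\|$ is the Frobenius norm.

**Processing delay notation.** The matrix $\boldsymbol\tau=(\tau_{ji})$ holds the delays $\tau_{ji}\in[0,\infty]$ from agent $i$ to agent $j$. In [1], $\tau_{ii}=0$, each link has the same delay $\tau_0$, and absent links have infinite delay. We write $\tau$ for one column of $\boldsymbol\tau$, and we set $\partial_j:=\partial/\partial\tau_j$ and $\Lambda(\tau):=\operatorname{blkdiag}(\{e^{-s\tau_j}I_{m_j}\})$.

**Problem statement.** The plant is

$$
\begin{bmatrix}\mathcal U&\mathcal V\\ \mathcal W&\mathcal G\end{bmatrix}
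=\left[\begin{array}{c|cc}A&B_1&B_2\\ \hline C_1&0&D_{12}\\ C_2&D_{21}&0\end{array}\right],
$$

where $A,B_1,B_2,C_2,D_{21}$ are block-diagonal. The optimal cost is

$$
J(\boldsymbol\tau):=\min\big\{\|\mathcal U+\mathcal V\mathcal Q\mathcal W\|_2^2\;:\;\mathcal Q_{ji}\in e^{-s\tau_{ji}}\mathcal H_2\big\},\tag{1}
$$

with $\mathcal Q_{ji}=0$ if $\tau_{ji}=\infty$. The control law is $u=\mathcal Q(y-\mathcal Gu)$. Agent $i$ can form $y_i-\mathcal G_{ii}u_i$ locally, so (1) is the cost when this signal reaches agent $j$ after $\tau_{ji}$ seconds.

If $\tau_{ki}\le\tau_{kj}+\tau_{ji}$ for all $i,j,k$, the constraint is quadratically invariant [6]. Then (1) is also the optimal cost for controllers $u=\mathcal Ky$ with $\mathcal K_{ji}$ delayed by $\tau_{ji}$. This covers the patterns of [1] and, when $\tau_0>0$, all small changes of their finite entries.

**Riccati assumptions.** Throughout, we use the assumptions of [1] for the complete graph.

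**Assumption 1 (System assumptions).** $A$ is Hurwitz, $C_1^{\mathsf T}D_{12}=0$, $D_{12}^{\mathsf T}D_{12}=I$, $B_1D_{21}^{\mathsf T}=0$, and $D_{21}D_{21}^{\mathsf T}=I$.

Let $X$ and $Y$ be the stabilizing solutions of the control and filtering Riccati equations, and let $L:=YC_2^{\mathsf T}$. Define

$$
a(t):=B_2^{\mathsf T}Xe^{At}B_2,\qquad d(t):=B_2^{\mathsf T}Xe^{At}L,
$$

$$
\mathcal V_o:=I+\hat a,\qquad \mathcal W_o:=I+C_2(sI-A)^{-1}L.
$$

Both $\mathcal V_o$ and $\mathcal W_o$ are invertible in $\mathcal H_\infty$. The standard $\mathcal H_2$ decomposition [16, Ch. 14] is

$$
\mathcal U+\mathcal V\mathcal Q\mathcal W=\mathcal T_0+\mathcal V_{\rm in}\big(\hat d+\mathcal V_o\mathcal Q\mathcal W_o\big)\mathcal W_{\rm in}.\tag{2}
$$

Here $\mathcal T_0$ is the optimal centralized closed loop, $\mathcal V_{\rm in}:=\mathcal V\mathcal V_o^{-1}$ is inner, and $\mathcal W_{\rm in}:=\mathcal W_o^{-1}\mathcal W$ is co-inner. The two terms are orthogonal for every $\mathcal Q\in\mathcal H_2$.

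Since $\mathcal W_o$ is block-diagonal, $\hat q:=\mathcal Q\mathcal W_o$ has the same delay constraints as $\mathcal Q$. As in [1, 3], the cost separates by sender:

$$
J(\boldsymbol\tau)=\|\mathcal T_0\|_2^2+\sum_{i=1}^NJ_i(\boldsymbol\tau_{:i}),\tag{3}
$$

$$
J_i(\tau):=\min\big\{\|d_{:i}+q+a*q\|_2^2\;:\;q_j(t)=0\text{ for }t<\tau_j\big\}.\tag{4}
$$

**Gains.** The *onset gain* $h_{ji}(\tau):=q_j(\tau_j^+)$ is the first value taken by the $j$th block of the minimizer in (4). Equivalently, it is the initial jump in the impulse response of the optimal $\mathcal Q_{ji}$. We write $h_j:=[h_{j1}\ \cdots\ h_{jN}]$.

The *interaction gains* $\beta_{jk}(\tau)\in\mathbb R^{m_j\times m_k}$ are defined in Appendix A. They depend only on $\mathcal V^\sim\mathcal V$, so they are the same for all senders. By the *gains* $(h,\beta)$ of a plant we mean all the $h_j$ and the $\beta_{jk}$ with $j\ne k$.

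## 3 Main Results

Call a pair of continuous functions $(h,\beta)$ a *solution* if, for all distinct $j,k,l$, the following derivatives exist and satisfy

$$
\partial_kh_j=\beta_{jk}h_k,\tag{5a}
$$

$$
\partial_l\beta_{jk}=\beta_{jl}\beta_{lk},\tag{5b}
$$

$$
\beta_{kj}=\beta_{jk}^{\mathsf T},\qquad \beta_{jk}(\tau+r\mathbf 1)=\beta_{jk}(\tau).\tag{5c}
$$

The last identity is required whenever both points lie in the domain. Equations (5b)–(5c) are the Darboux–Egoroff system in block form, and (5a) is its associated linear system.

**Theorem 1.** *Suppose Assumption 1 holds. The gains are a solution of (5) on $[0,\infty)^N$, and*

$$
J_i(0)=0,\qquad \partial_jJ_i=\|h_{ji}\|^2.\tag{6}
$$

*Let $\mathcal T(\boldsymbol\tau)$ be the optimal closed loop for finite delays. At every point $s$ of the imaginary axis,*

$$
\operatorname{tr}\left(\frac{\partial\mathcal T(s)}{\partial\tau_{ji}}^{*}\,\frac{\partial\mathcal T(s)}{\partial\tau_{kl}}\right)=\begin{cases}\partial J/\partial\tau_{ji}&\text{if }(j,i)=(k,l),\\ 0&\text{otherwise.}\end{cases}\tag{7}
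$$

*Proof.* See Appendix B. ∎

By (7), a delay moves the optimal closed loop by the same amount at all frequencies, and different delays move it in orthogonal directions.

Differentiating (6) with (5a)–(5b) gives every mixed derivative in distinct delays:

$$
\partial_{j_1}\!\cdots\partial_{j_n}J_i=\sum_{\pi}\operatorname{tr}\big(h_{\pi_1i}^{\mathsf T}\,\beta_{\pi_1\pi_2}\cdots\beta_{\pi_{n-1}\pi_n}\,h_{\pi_ni}\big).\tag{8}
$$

The sum runs over the orderings $\pi$ of $j_1,\dots,j_n$. This follows by induction, since each new derivative inserts its index at every position.

The next theorem shows that no further constraint on the gains survives passage to limits. It also identifies what the gains reveal about the plant.

**Theorem 2.** *Fix $N$ and the dimensions $m_j,p_j$, and consider plants of arbitrary state dimension that satisfy Assumption 1.*

1. *A pair $(h,\beta)$ on a cube $[0,\ell]^N$ is a uniform limit of gains of such plants if and only if it is a solution of (5).*
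2. *Two such plants have the same gains on $[0,\infty)^N$ if and only if $d=\tilde d$ and $\mathcal V_o^{-1}\tilde{\mathcal V}_o$ is block-diagonal.*

*Proof.* See Appendix C. ∎

Part 2 says that the gains determine problem (4) up to a local filter at each agent's input. For scalar agents, we can eliminate the gains and state the laws in terms of the cost alone.

**Theorem 3.** *Suppose Assumption 1 holds and $m_j=p_j=1$ for all $j$. Fix a sender $i$, let $F:=J_i$, and write partial derivatives as subscripts.*

1. *For all distinct $j,k,l$,*
$$
2F_jF_kF_l\,F_{jkl}=F_kF_lF_{jk}F_{jl}+F_jF_lF_{jk}F_{kl}+F_jF_kF_{jl}F_{kl}.\tag{9}
$$
2. *Wherever all $F_j>0$, the metric $\sum_jF_j\,d\tau_j^2$ is flat, that is, locally isometric to $\mathbb R^N$.*
3. *Let $G$ be smooth on $[0,\ell]^N$, with $G(0)=0$ and all $G_j>0$. Then $G$ is a uniform limit of such costs $F$, together with the derivatives $G_j$ and $G_{jk}$ for $j\neq k$, if and only if $\sum_jG_j\,d\tau_j^2$ is flat.*
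4. *Let $\tau^\star_i=0$ and $\tau^\star_j=\tau_0>0$ for $j\ne i$. Suppose $F_j(\tau^\star)>0$ for all $j\ne i$. Let $\tilde F$ be the cost for another such plant, of any order. Suppose $F-\tilde F$ is unchanged by all sufficiently small changes of $\tau^\star$ in at most two coordinates other than $i$. Then $F-\tilde F$ is constant on $\{\tau\in[0,\infty]^N:\tau_i=0\}$.*

*Proof.* See Appendix D. ∎

Parts 2 and 3 treat the sender's local delay as one of the variables. Parts 1 and 4 apply with the local delay held at zero, as in [1].

By (3), changes of $J_i$ are changes of the total cost. Applying part 4 to each sender shows that the costs of small two-link perturbations determine the cost of every subgraph and every choice of link delays. For an incomplete nominal graph, apply it to the sub-plant of descendants of $i$. This is a uniqueness statement, and we make no claim about its sensitivity to errors in the data.

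One delay at a time would not suffice. Let agent 1 have a single noise-driven state $\xi$ with pole $-1$, a noisy measurement of $\xi$, and an input that affects no state. Let $\dot x_j=-x_j+u_j$ for $j=2,\dots,5$, and regulate $(x_2+x_3+\xi,\ x_4+x_5+\xi,\ u)$. Then $J_1=g(\tau_2,\tau_3)+g(\tau_4,\tau_5)$ with $g$ symmetric.

At $\tau^\star$, we have $\beta_{23}=(\sqrt3-1)/2$ and $h_{21}=h_{31}\ne0$, so $\partial_2\partial_3J_1\neq0$. Exchanging agents 3 and 4 preserves every one-delay experiment, but it makes this derivative zero.

## 4 Limiting cases

We now delay a group of agents relative to the rest, from infinitely early to infinitely late. This makes sense because $\beta$ depends only on differences of delays.

For $\mathcal I\subseteq[N]$, let $B_{\mathcal I}$ consist of the columns of $B_2$ that belong to $\mathcal I$. Let $X_{\mathcal I}$ be the stabilizing control Riccati solution when only these inputs are available. Define

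$$
c(\mathcal I):=\operatorname{tr}\big(B_{\mathcal I}^{\mathsf T}X_{\mathcal I}B_{\mathcal I}\big),\qquad \kappa(\mathcal I):=c(\mathcal I)+c(\mathcal I^c)-c([N]).
$$

Write $\mathbf 1_{\mathcal I}$ for the indicator vector of $\mathcal I$.

**Corollary 1.** *Suppose Assumption 1 holds and $\mathcal I$ is a nonempty proper subset of $[N]$.*

1. *For every $\tau\in\mathbb R^N$,*
$$
\int_{-\infty}^{\infty}\sum_{j\notin\mathcal I,\ l\in\mathcal I}\|\beta_{jl}(\tau+r\mathbf 1_{\mathcal I})\|^2\,dr=\kappa(\mathcal I).\tag{10}
$$
2. *For every sender $i$, every $\tau\in[0,\infty)^N$, and $\tau'=\tau+r\mathbf 1_{\mathcal I}$ with $r\ge0$,*
$$
\sum_{j\notin\mathcal I}\Big(\sqrt{\partial_jJ_i(\tau')}-\sqrt{\partial_jJ_i(\tau)}\Big)^2\le\kappa(\mathcal I)\,\big(J_i(\tau')-J_i(\tau)\big).\tag{11}
$$

*Proof.* Let $b(r):=\sum_{j\notin\mathcal I}\operatorname{tr}\beta_{jj}(\tau+r\mathbf 1_{\mathcal I})$. By (17) in Appendix B, $b'(r)$ is the integrand in (10). By (22), $\operatorname{tr}\beta=c([N])$ at all delays.

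As $r\to\infty$, the blocks $\beta_{jj}$ with $j\notin\mathcal I$ converge to those of the plant with the inputs in $\mathcal I$ removed (Appendix A). Applying (22) to that plant gives $b(\infty)=c(\mathcal I^c)$. By translation invariance,

$$
b(r)=c([N])-\sum_{j\in\mathcal I}\operatorname{tr}\beta_{jj}(\tau-r\mathbf 1_{\mathcal I^c}).
$$

The same argument now gives $b(-\infty)=c([N])-c(\mathcal I)$, which proves (10).

Along the segment from $\tau$ to $\tau'$, we have $\frac{d}{dr}h_{ji}=\sum_{l\in\mathcal I}\beta_{jl}h_{li}$ for $j\notin\mathcal I$, and $\frac{d}{dr}J_i=\sum_{l\in\mathcal I}\|h_{li}\|^2$. The Cauchy–Schwarz inequality and (10) give

$$
\sum_{j\notin\mathcal I}\|h_{ji}(\tau')-h_{ji}(\tau)\|^2\le\kappa(\mathcal I)\big(J_i(\tau')-J_i(\tau)\big).
$$

The triangle inequality and (6) yield (11). ∎

Identity (10) is a waterbed effect. Changing the delays within either group can redistribute the interaction between the groups, but the total is fixed by three delay-free Riccati equations. By (11), if slowing one group costs little, it can do little to the marginal costs of the other links.

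## 5 Conclusion

For stable decoupled agents under Assumption 1, the dependence of the optimal cost on the processing delays is governed by one integrable system. Its solutions on a bounded cube are exactly the uniform limits of gains of finite-dimensional plants. For scalar agents with positive marginal costs, this amounts to a flatness condition on the cost, and pairwise delay experiments determine all others. We have not characterized the costs that are attained exactly with a prescribed number of states.

## A Definition of the interaction gains

The proof of Theorem 2 passes through irrational data, so we work in a larger class. Let $\mathbb A$ be the space of continuous integrable functions on $[0,\infty)$ that vanish at infinity, with norm $\|\cdot\|_1+\|\cdot\|_\infty$.

Call $(a,d)$ *admissible* if its entries lie in $\mathbb A$, the matrix $a(0)$ is symmetric, and $\mathcal V_o=I+\hat a$ is nonsingular on $\operatorname{Re}s\ge0$. Then $\mathcal V_o^{-1}\in\mathcal H_\infty$. Every plant gives an admissible pair, and (4) makes sense for any such pair.

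For $t\ge0$, put

$$
\phi(t):=a(t)+\int_0^\infty a(r)^{\mathsf T}a(r+t)\,dr,\qquad f(t):=d(t)+\int_0^\infty a(r)^{\mathsf T}d(r+t)\,dr.\tag{12}
$$

Extend these by $\phi(-t):=\phi(t)^{\mathsf T}$ and $f(-t):=f(t)$. The function $\phi$ is continuous because $a(0)$ is symmetric. On the imaginary axis, $I+\hat\phi=\mathcal V_o^\sim\mathcal V_o\succeq\varepsilon_0I$ for some $\varepsilon_0>0$. For a plant, $I+\hat\phi=\mathcal V^\sim\mathcal V$.

Let $\mathbb X$ be the space of bounded continuous square-integrable functions on $\mathbb R$, with norm $\|\cdot\|_2+\|\cdot\|_\infty$. Let $\Phi$ denote convolution with $\phi$, which is bounded from $L_2$ to $\mathbb X$. For $\tau\in(-\infty,\infty]^N$, let $\chi_\tau$ denote multiplication by $\sum_j1_{\{t\ge\tau_j\}}\Pi_j$.

On the range of $\chi_\tau$, we have $\chi_\tau(I+\Phi)\chi_\tau\succeq\varepsilon_0I$. Therefore

$$
\Psi_\tau:=(I+\Phi\chi_\tau)^{-1}=I-\Phi\chi_\tau\big[\chi_\tau(I+\Phi)\chi_\tau\big]^{-1}\chi_\tau\tag{13}
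$$

is bounded on $\mathbb X$, uniformly in $\tau$.

Define the resolvent kernel $R_\tau(\cdot,t'):=\Psi_\tau\phi(\cdot-t')$. For $\tau\ge0$, the normal equation of (4) shows that the minimizers form the block columns of $q=-\chi_\tau\Psi_\tau f$. The gains are

$$
\beta_{jk}(\tau):=E_j^{\mathsf T}R_\tau(\tau_j,\tau_k)E_k,\qquad h_j(\tau)=-E_j^{\mathsf T}(\Psi_\tau f)(\tau_j).\tag{14}
$$

This also defines the diagonal blocks $\beta_{jj}$. We record three continuity facts.

* The resolvent identity
$$
\Psi_{\tau'}-\Psi_\tau=\Psi_\tau\Phi(\chi_\tau-\chi_{\tau'})\Psi_{\tau'}\tag{15}
$$
shows that $\Psi_\tau g$ is continuous in $\tau\in(-\infty,\infty]^N$ for each $g\in\mathbb X$. Hence the gains are continuous.
* For the same reason, letting a delay tend to infinity removes the corresponding input in the limit, both in the remaining gains and in the cost.
* If admissible pairs converge in $\mathbb A$ to an admissible pair, then $\Phi\chi_\tau$ converges in operator norm, uniformly in $\tau$. So does $\Psi_\tau$, and the gains converge uniformly.

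## B Proof of Theorem 1

Steps 1–4 hold for any admissible pair.

**Step 1.** For $v\in\mathbb X$,

$$
\Phi(\chi_\tau-\chi_{\tau+\delta e_l})v=\int_{\tau_l}^{\tau_l+\delta}\phi(\cdot-r)\Pi_lv(r)\,dr,
$$

and the integrand is continuous in $\mathbb X$. Dividing (15) by $\delta$ and letting $\delta\to0$ gives

$$
\partial_l(\Psi_\tau g)=R_\tau(\cdot,\tau_l)\,\Pi_l\,(\Psi_\tau g)(\tau_l).\tag{16}
$$

Taking $g=-f$ gives (5a). Taking $g=\phi(\cdot-\tau_k)E_k$ gives

$$
\partial_l\beta_{jk}=\beta_{jl}\beta_{lk}\qquad\text{for }l\notin\{j,k\},\tag{17}
$$

including the case $j=k$.

Formula (13) shows that $R_\tau(t,t')=R_\tau(t',t)^{\mathsf T}$. Since $\Phi$ commutes with translations, $R_{\tau+r\mathbf 1}(t+r,t'+r)=R_\tau(t,t')$. This proves (5c).

**Step 2.** Let $v:=-\Psi_\tau f_{:i}$ and $v':=-\Psi_{\tau'}f_{:i}$. Then $J_i(\tau)=\|d_{:i}\|_2^2+\langle f_{:i},\chi_\tau v\rangle$, and

$$
-f_{:i}=v+\Phi\chi_\tau v=v'+\Phi\chi_{\tau'}v'.
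$$

Since $\Phi$ is self-adjoint, it follows that

$$
J_i(\tau')-J_i(\tau)=\langle v,(\chi_\tau-\chi_{\tau'})v'\rangle.
$$

Hence $\partial_jJ_i=\|h_{ji}\|^2$.

At $\tau=r\mathbf 1$, the function $q+a*q$ can be any $L_2$ function supported on $[r,\infty)$. At the optimum it equals $-d$ there. Consequently $J_i(0)=0$, which completes (6), and

$$
h(r\mathbf 1)=-d(r).\tag{18}
$$

**Step 3.** For $\operatorname{Re}s>0$, define the $m\times m$ matrix $M(\tau,s)$ by its block columns

$$
M_j:=e^{-s\tau_j}E_j-\int_{\mathbb R}e^{-st}\chi_\tau(t)R_\tau(t,\tau_j)E_j\,dt.
$$

By (16), for $g\in\mathbb X$,

$$
\partial_l\,\widehat{\chi_\tau\Psi_\tau g}=-M_l\,E_l^{\mathsf T}(\Psi_\tau g)(\tau_l).\tag{19}
$$

In particular, $\partial_lM_j=M_l\beta_{lj}$ for $l\ne j$. Also $M_j(\tau)=e^{-s\tau_j}M_j(\tau-\tau_j\mathbf 1)$. So $M_j$ is $C^1$, and $\partial_jM_j=-sM_j-\sum_{l\ne j}M_l\beta_{lj}$.

Next, $\mathcal V_oM(0)=I$. Indeed, $(I+\hat\phi)M(0)-I$ is the transform of $(I-\chi_0)R_0(\cdot,0)$, which is supported on $t<0$. Multiplying by $(\mathcal V_o^\sim)^{-1}$ shows that $\mathcal V_oM(0)-I\in\mathcal H_2^\perp$. This function also lies in $\mathcal H_2$, so it vanishes.

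Thus $\Theta:=\mathcal V_oM$ solves

$$
\partial_l\Theta=\Theta\,\Gamma_l,\qquad \Gamma_l:=-s\Pi_l+\Pi_l\beta-\beta\Pi_l,\qquad \Theta(0)=I.\tag{20}
$$

The matrix $\Pi_l\beta-\beta\Pi_l$ is skew-symmetric and does not involve the diagonal blocks of $\beta$. Any solution of (20) with continuous symmetric $\beta$ therefore has these properties.

* It is entire in $s$ and unitary on the imaginary axis.
* It satisfies $\det\Theta=\det\Lambda$, by Liouville's formula.
* It satisfies $\Theta(\tau+r\mathbf 1)=e^{-sr}\Theta(\tau)$, because $\sum_l\Gamma_l=-sI$.
* If $\tau\le\tau'$, then $\Theta(\tau)^{-1}\Theta(\tau')$ is contractive on $\operatorname{Re}s\ge0$, because $\Gamma_l+\Gamma_l^*\preceq0$ there.

**Step 4.** Let $Z:=\Lambda^{-1}M$. Block $(k,j)$ of $I-Z$ is the transform of $t\mapsto E_k^{\mathsf T}R_\tau(\tau_k+t,\tau_j)E_j$ on $t\ge0$. Hence $Z\in I+\mathcal H_2$, and $s(I-Z)\to\beta$ as $s\to+\infty$.

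The boundary values of $Z=\Lambda^{-1}\mathcal V_o^{-1}\Theta$ are bounded, so $Z\in\mathcal H_\infty$. Moreover $\det Z=1/\det\mathcal V_o$. Therefore

$$
\mathcal V_o\Lambda(\tau)=\Theta(\tau)Z(\tau)^{-1},\qquad Z^{\pm1}\in\mathcal H_\infty.\tag{21}
$$

Comparing the coefficients of $1/s$ in $\det Z=1/\det\mathcal V_o$ gives

$$
\operatorname{tr}\beta(\tau)=\operatorname{tr}a(0).\tag{22}
$$

**Step 5.** Let $\mathcal E(\tau):=\hat d+\mathcal V_o\hat q$ be the optimal residual. Then $\mathcal E(0)=0$, and (19) with $g=-f$ gives

$$
\partial_j\mathcal E=-\Theta E_jh_j.\tag{23}
$$

Integrating from $\tau=0$ shows that $\mathcal E$ is entire in $s$ and that (23) holds for all $s$. By (2),

$$
\frac{\partial\mathcal T}{\partial\tau_{ji}}=-\mathcal V_{\rm in}\,\Theta(\boldsymbol\tau_{:i})\,E_j\,h_{ji}(\boldsymbol\tau_{:i})\,(\mathcal W_{\rm in})_{i:}.
$$

On the imaginary axis, $\mathcal V_{\rm in}\Theta$ has orthonormal columns and $\mathcal W_{\rm in}$ has orthonormal rows. This proves (7). ∎

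## C Proof of Theorem 2

Equations (5a)–(5b), written in integral form, pass to uniform limits, and so does (5c). This proves necessity in part 1. For the rest, we need a way to recognize the gains of an admissible pair.

**Lemma 1.** *Let $(h^\circ,\beta^\circ)$ solve (5) on $[0,\ell]^N$, and let $\Theta^\circ$ solve (20) with $\beta^\circ$ in place of $\beta$. Let $(a,d)$ be admissible. Suppose that $d(r)=-h^\circ(r\mathbf 1)$ on $[0,\ell]$, and that $\Theta^\circ(\tau)^{-1}\mathcal V_o\Lambda(\tau)\in\mathcal H_\infty$ on the cube. Then the gains of $(a,d)$ equal $(h^\circ,\beta^\circ)$ on the cube.*

*Proof.* By (21), $U:=(\Theta^\circ)^{-1}\Theta$ lies in $\mathcal H_\infty$. It has determinant one and is unitary on the imaginary axis. So $U$ and $U^{-1}$ are both contractive in the right half-plane, and the maximum principle shows that $U$ does not depend on $s$.

In the identity $\partial_lU=U\Gamma_l-\Gamma_l^\circ U$, the coefficient of $s$ gives $U\Pi_l=\Pi_lU$. Hence $U$ is block-diagonal. The left side of the identity is then block-diagonal, while the right side has zero diagonal blocks. Both sides vanish, so $U=I$ and $\beta_{jk}=\beta^\circ_{jk}$ for $j\ne k$.

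Now $g:=h-h^\circ$ satisfies (5a), and $g(r\mathbf 1)=0$ by (18). The expression $\partial_k\|g_j\|^2=2\operatorname{tr}(g_j^{\mathsf T}\beta_{jk}g_k)$ is symmetric in $j$ and $k$. So there is a $C^1$ function on the cube with gradient $(\|g_1\|^2,\dots,\|g_N\|^2)$. This function is nondecreasing and takes the same value at $0$ and $\ell\mathbf 1$. It is therefore constant, and $g=0$. ∎

**Step 1.** We prove part 2 for all admissible pairs. Let $D:=\mathcal V_o^{-1}\tilde{\mathcal V}_o$.

If $D$ is block-diagonal, then $\Theta^{-1}\tilde{\mathcal V}_o\Lambda=Z^{-1}D\in\mathcal H_\infty$. If also $d=\tilde d$, Lemma 1 shows that the gains agree.

Conversely, equal gains give $d=\tilde d$ by (18) and $\Theta=\tilde\Theta$ by (20). Then $\Lambda^{-1}D\Lambda=Z\tilde Z^{-1}\in\mathcal H_\infty$ for all $\tau\ge0$. For $j\ne k$, this says that $e^{sr}D_{jk}\in\mathcal H_\infty$ for every $r>0$, so $D_{jk}=0$.

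**Step 2.** For sufficiency in part 1, let $(h,\beta)$ be any solution on the cube, and set $\beta_{jj}:=0$. We first solve (20).

For $k\ne l$, consider the curvature $\partial_k\Gamma_l-\partial_l\Gamma_k+\Gamma_k\Gamma_l-\Gamma_l\Gamma_k$ as a distribution. The terms containing $s$ cancel. Up to transposition, sign, and exchange of $k$ and $l$, the only remaining blocks are

$$
\partial_l\beta_{kj}-\beta_{kl}\beta_{lj}\quad(j\notin\{k,l\}),\qquad(\partial_k+\partial_l)\beta_{kl}+\sum_{j\notin\{k,l\}}\beta_{kj}\beta_{jl}.
$$

The first vanishes by (5b). The second equals $\sum_j\partial_j\beta_{kl}$, which vanishes by (5c).

Mollifying $\beta$ gives smooth, uniformly bounded coefficients whose curvature tends to zero uniformly on compact subsets of the interior. Transport around each interior coordinate rectangle therefore tends to the identity. By continuity, transport with the original coefficients is trivial around every coordinate rectangle in the cube. Thus (20) has a solution $\Theta$, with the four properties listed after (20).

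**Step 3.** We construct $a$ on $[0,\ell]$. Fix $j$, let $\sigma_j(r):=r(\mathbf 1-e_j)$, and let $\bar E_j$ consist of the block columns of $I_m$ other than $E_j$. Along $\sigma_j$, put

$$
\Theta_1:=\Theta E_j,\qquad \Theta_2:=\Theta\bar E_j,\qquad b:=\bar E_j^{\mathsf T}\beta E_j.
$$

Then (20) gives $\Theta_1'=\Theta_2b$ and $\Theta_2'=-s\Theta_2-\Theta_1b^{\mathsf T}$. Substitution shows that the solution is

$$
\Theta_1(r)=E_j+\int_0^r\alpha(r,t)e^{-st}dt,\qquad \Theta_2(r)=e^{-sr}\bar E_j+\int_0^r\gamma(r,t)e^{-st}dt,
$$

where

$$
\begin{aligned}
\alpha(r,t)&=\bar E_jb(t)+\int_t^r\gamma(\rho,t)b(\rho)\,d\rho,\\
\gamma(r,t)&=-E_jb(r-t)^{\mathsf T}-\int_{r-t}^r\alpha(\rho,t-r+\rho)b(\rho)^{\mathsf T}d\rho.
\end{aligned}
$$

This Volterra system has a continuous solution on $0\le t\le r\le\ell$, by successive approximation.

Set $a(t)E_j:=\alpha(\ell,t)$ for each $j$. Since

$$
\alpha(\ell,0)=\bar E_jb(0)-E_j\int_0^\ell b^{\mathsf T}b\,d\rho,
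$$

the off-diagonal blocks of $a(0)$ are those of $\beta(0)$, and its diagonal blocks are symmetric. So $a(0)$ is symmetric.

**Step 4.** We extend $a$ to the half-line. On $[0,\ell]$, the convolution powers satisfy $\|a^{*n}(t)\|\le C^nt^{n-1}/(n-1)!$. Hence $\zeta:=\sum_{n\ge1}(-1)^{n+1}a^{*n}/n$ converges uniformly there.

Extend $\zeta$ to a continuous function of compact support. The function $\sum_{n\ge1}\zeta^{*n}/n!$ lies in $\mathbb A$. It agrees with $a$ on $[0,\ell]$, by the power series identity $\exp\log(1+x)=1+x$. Use it as the extension of $a$. Then $\mathcal V_o=\exp\hat\zeta$ is nonsingular on $\operatorname{Re}s\ge0$.

Let $d(r):=-h(r\mathbf 1)$ on $[0,\ell]$, extended continuously with compact support. The pair $(a,d)$ is admissible.

We check the remaining hypothesis of Lemma 1. By Step 3,

$$
\mathcal V_oE_j\in\Theta(\sigma_j(\ell))E_j+e^{-s\ell}\mathcal H_\infty.
$$

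Take $\tau$ in the cube and put $r:=\ell-\tau_j$. Then $\sigma_j(r)+\tau_j\mathbf 1$ lies in the cube and dominates $\tau$. Therefore

$$
\Theta(\tau)^{-1}e^{-s\tau_j}\Theta(\sigma_j(\ell))=\big[\Theta(\tau)^{-1}\Theta(\sigma_j(r)+\tau_j\mathbf 1)\big]\big[\Theta(\sigma_j(r))^{-1}\Theta(\sigma_j(\ell))\big]
$$

is a product of contractions. Also $\Theta(\tau)^{-1}e^{-s\ell}=\Theta(\tau)^{-1}\Theta(\ell\mathbf 1)$ is a contraction. So every block column of $\Theta^{-1}\mathcal V_o\Lambda$ lies in $\mathcal H_\infty$. By Lemma 1, the pair $(a,d)$ has exactly the prescribed gains on the cube.

**Step 5.** Finite sums of $e^{-\lambda t}$ with $\lambda=1,2,\dots$ are dense in $\mathbb A$. Indeed, for continuous $g$ of compact support, the Weierstrass theorem approximates $e^tg(t)$ uniformly by a polynomial in $e^{-t}$.

Approximate $(a,d)$ by such sums, adding a small matrix multiple of $e^{-t}$ to keep $a(0)$ symmetric. Close approximations are admissible, and their gains converge uniformly by Appendix A. It remains to realize the gains of a rational admissible pair with $d=\sum_{\lambda=1}^nd_\lambda e^{-\lambda t}$.

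Let $\mathcal V_1:=\frac{s+\mu}{s+1}\mathcal V_o$ with $\mu>1$. By Step 1, replacing $\mathcal V_o$ by $\mathcal V_1$ leaves the gains unchanged. Since $a(0)$ is symmetric, $(1+\omega^2)\hat\phi(\mathrm i\omega)$ is bounded. Thus, for large $\mu$,

$$
(1+\omega^2)(\mathcal V_1^*\mathcal V_1-I)=(1+\omega^2)\hat\phi+(\mu^2-1)(I+\hat\phi)\succeq I
$$

on the imaginary axis. Spectral factorization gives

$$
\mathcal V_1^\sim\mathcal V_1=I+H^\sim H,
$$

where $H$ is real rational, stable, strictly proper, and nonsingular on $\operatorname{Re}s\ge0$.

**Step 6.** We build the plant. Give agent $j$ stable, noise-free states that realize $HE_j$ from $u_j$. For each of its $p_j$ measurements, add a bank of states

$$
\dot\xi_\lambda=-\lambda\xi_\lambda+w',\qquad\lambda=1,\dots,n,
$$

and let that measurement be $\sum_\lambda\xi_\lambda+w''$. Each bank has its own two noise channels $w'$ and $w''$. Regulate $z=(Hu+C_\xi\xi,\ u)$, with $C_\xi$ to be chosen.

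This plant is dynamically decoupled and satisfies Assumption 1. Its factor $\mathcal V_o$ equals $\mathcal V_1$, by uniqueness of the spectral factor normalized to $I$ at infinity.

The Kalman gain is supported on the banks. For one bank, its entries $L_\lambda$ make $1+\sum_\lambda L_\lambda/(s+\lambda)$ a spectral factor of $1+g(s)g(-s)$, where $g(s):=\sum_\lambda1/(s+\lambda)$. Since $g(\lambda)>0$, the function $1+g(s)g(-s)$ has a pole at every $-\lambda$. So every $L_\lambda$ is nonzero.

We may therefore choose $C_\xi$ so that

$$
C_1e^{At}L=\begin{bmatrix}\sum_\lambda T_\lambda e^{-\lambda t}\\0\end{bmatrix},\qquad T_\lambda:=H(\lambda)^{-\mathsf T}\mathcal V_1(\lambda)^{\mathsf T}d_\lambda.
$$

Let $d'$ be this plant's function $d$. By the LQR completion of squares, $\|C_1(sI-A)^{-1}L+\mathcal V\hat q\|_2^2$ and $\|\hat d'+\mathcal V_1\hat q\|_2^2$ differ by a constant for $\hat q\in\mathcal H_2$. Let $P_+$ be the projection onto $\mathcal H_2$. Comparing linear terms gives

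$$
P_+\mathcal V_1^\sim\hat d'=\sum_\lambda\frac{H(\lambda)^{\mathsf T}T_\lambda}{s+\lambda}=\sum_\lambda\frac{\mathcal V_1(\lambda)^{\mathsf T}d_\lambda}{s+\lambda}=P_+\mathcal V_1^\sim\hat d.
$$

The map $P_+\mathcal V_1^\sim$ is injective on $\mathcal H_2$ because $\mathcal V_1^{-1}\in\mathcal H_\infty$. Hence $d'=d$, and the plant has the required gains. ∎

## D Proof of Theorem 3

Write $h_j$ for the scalar $h_{ji}$. Changing $(h_j,\beta_{jk})$ to $(\epsilon_jh_j,\epsilon_j\epsilon_k\beta_{jk})$, with constant signs $\epsilon_j$, preserves (5). We may therefore take $h_j>0$ on any connected set where $F_j>0$.

**Step 1.** By (8),

$$
F_j=h_j^2,\qquad F_{jk}=2\beta_{jk}h_jh_k,
$$

$$
F_{jkl}=2\big(\beta_{jk}\beta_{jl}h_kh_l+\beta_{jk}\beta_{kl}h_jh_l+\beta_{jl}\beta_{kl}h_jh_k\big).
$$

Substitution gives (9).

For part 2, evaluate column $i$ of the residual $\mathcal E$ at $s=0$. This defines a $C^1$ map from the delays to $\mathbb R^N$. The matrix $\Theta$ is real orthogonal at $s=0$. By (23), the map pulls the Euclidean metric back to $\sum_jh_j^2\,d\tau_j^2$.

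**Step 2.** For part 3, set $h_j:=\sqrt{G_j}$ and $\beta_{jk}:=G_{jk}/(2h_jh_k)$. Then $\beta$ is symmetric and (5a) holds. Lamé's equations [10, 11] state that $\sum_jh_j^2\,d\tau_j^2$ is flat if and only if (5b) holds and

$$
(\partial_j+\partial_k)\beta_{jk}+\sum_{l\notin\{j,k\}}\beta_{jl}\beta_{lk}=0\qquad(j\ne k).
$$

Given (5b), the latter says $\sum_l\partial_l\beta_{jk}=0$. So flatness is equivalent to (5).

If the metric is flat, apply Theorem 2, prescribing zero onset gains for the other senders. Then (6) and (8) give the stated convergence. Conversely, that convergence makes the gains converge uniformly to $(h,\beta)$ after the choice of signs. Hence (5) holds and the metric is flat.

**Step 3.** For part 4, fix $\tau_i=0$ and let all indices range over $[N]\setminus\{i\}$. Near $\tau^\star$, take the onset gains of both plants positive. By hypothesis, $h_j=\tilde h_j$ on the line through $\tau^\star$ in direction $e_j$. Likewise, $\beta_{jk}=\tilde\beta_{jk}$ on the plane through $\tau^\star$ in directions $e_j,e_k$.

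Let $\delta(\rho)$ be the largest difference between corresponding gains on $\{\|\tau-\tau^\star\|_1\le\rho\}$. We can reach any $\tau$ from its projection on the relevant line or plane by moving the other coordinates one at a time. Along this path, the $\ell_1$ distance from $\tau^\star$ grows at unit speed, and the derivative of the gain is given by (5a) or (5b).

The gains are locally bounded, so $\delta(\rho)\le C\int_0^\rho\delta(r)\,dr$ for small $\rho$. Gronwall's inequality gives $\delta=0$. By (6), $F-\tilde F$ is constant near $\tau^\star$.

**Step 4.** It remains to pass from local to global. By dynamic programming, $F(\tau)=L_{:i}^{\mathsf T}(P(0)-X)L_{:i}$, where

$$
-\dot P=A^{\mathsf T}P+PA+C_1^{\mathsf T}C_1-PB_2\chi_\tau(t)B_2^{\mathsf T}P,\qquad P(\max_j\tau_j)=X.
$$

Fix a strict ordering of the positive delays. Then $P(0)$ is obtained by composing flows of fixed polynomial vector fields, for times that are linear in $\tau$. These flows exist because $P$ lies between $0$ and the observability Gramian. Hence $F$ and $\tilde F$ are real-analytic on the convex open cone defined by the ordering.

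Each such cone meets every neighborhood of $\tau^\star$. So $F-\tilde F$ takes the same constant value on all of them. The continuity established in Appendix A extends this to tied, zero, and infinite delays. ∎
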